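# The price of reflection in mind changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reflective inductive inference machine learns recursive functions and also judges whether the data lie within its competence. Grieser showed that exact, optimistic, pessimistic and limit reflection are equally powerful for learning in the limit, and pairwise different for finite learning. We determine what it costs to pass from one type to another when the number of hypotheses is bounded by a constructive ordinal $\alpha\ge 1$. The bound must hold on all inputs, its notation in Kleene's $\mathcal O$ may depend on the class, and a machine's success must not depend on the order of the examples.

First, we show that optimistic reflection can be made exact with $1+\alpha$ hypotheses, and that limit reflection can be made pessimistic with $\omega^2\cdot\alpha$ hypotheses.

Then, we construct classes showing that neither bound can be lowered for any $\alpha$, and we settle all remaining inclusions between these types. Allowing examples in arbitrary order is free for three of the four types. For pessimistic reflection, it can raise the bound from $2$ to $\omega^2$.

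*Keywords:* Inductive inference; Reflection; Mind changes; Constructive ordinals; Lower bounds

## 1. Motivation and introduction

In Gold's model [1], an inductive inference machine (IIM) reads examples of a recursive function and may revise its hypothesis finitely often. A user of such a machine faces two uncertainties: how many revisions are still to come, and whether the machine can cope with the data at all.

Mind change bounds address the first. They may be numbers (cf. [2]) or, following Freivalds and Smith [3], constructive ordinals. Reflection addresses the second. We ask how much of the first guarantee has to be given up to improve the second.

### 1.1. Self-assessment and mind changes

Jantke [4] introduced IIMs that reject data which fit none of the functions they identify. Grieser [5,6] distinguished four types. An exact reflection never errs. An optimistic one may agree wrongly, a pessimistic one may reject wrongly, and a limit reflection may do both for a while.

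For learning in the limit, the four types coincide [6, Corollary 1]. The proof adds a function to be learnt for every finite set of examples, so it destroys every mind change bound. For finite learning, the four types differ [6, Corollary 9]. In that case the order of the examples is irrelevant for limit, optimistic and pessimistic reflection [6, Theorem 14], while exact reflection is not covered by that theorem. We know of no earlier work on the levels between these two models.

### 1.2. Results and messages

We bound the number of hypotheses, including the first, by an ordinal $\alpha\ge1$. Thus $\alpha=1$ is finite learning. Our IIMs are total, obey the bound on all inputs, and identify the same functions in every order. Any notation for $\alpha$ may be used. Theorem 1 gives all inclusions between the resulting reflective types. Three consequences stand out.

First, we learn how far the collapse for learning in the limit can be sharpened. Turning optimism into exactness costs one additional hypothesis at the end. Turning limit reflection into pessimism costs a factor of exactly $\omega^2$, even for finite learning. Turning pessimism into optimism is, in general, impossible under any ordinal bound.

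Second, Grieser's theorem on the order of examples extends to exact reflection. For exact, optimistic and limit reflection it holds for all $\alpha$. For pessimistic reflection it fails as soon as one mind change is allowed: there is a class that needs only two hypotheses in canonical order, but $\omega^2$ in arbitrary order.

Third, Grieser observed that exact reflection tends to go with pessimistic reflection, and optimistic with limit reflection. Infinite bounds reverse this pairing. Exact and optimistic reflection coincide precisely for infinite $\alpha$. Pessimistic and limit reflection coincide precisely for the multiples of $\omega^\omega$.

Section 2 fixes the learning model, and Section 3 adds reflection. Section 4 treats exact reflection (4.1), pessimistic reflection (4.2) and the main lower bound (4.3), and then assembles the results (4.4).

## 2. Inductive inference

We follow [6,7]. Let $\varphi$ be a Gödel numbering with complexity measure $\Phi$, and let $\mathcal R$ be the set of recursive functions. A *string* is a finite sequence of natural numbers, viewed as a finite function, so that $\subseteq$ denotes extension. We write $f[n]$ for the prefix of $f$ of length $n$, and $\sigma0^\infty$ for the continuation of $\sigma$ by zeros. A set of strings is *dense* if every string has an extension in it.

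A *representation* of $f$ lists all pairs $(x,f(x))$ in some order. It is *canonical* if this is the natural order. A *segment* $\pi$ is a finite initial part of a representation. By $\pi^+$ we denote its set of pairs, and by $\bar\pi$ the longest string contained in $\pi^+$. Canonical segments are identified with strings.

An IIM is a total recursive map $M$ from strings to $\mathbb N\cup\{?\}$ that outputs $?$ on the empty string. We let $\varphi_?$ be the empty function. $LIM(M)$ is the class of all $f\in\mathcal R$ for which $M(f[n])$ converges to a program for $f$. On an arbitrary segment $\pi$, the machine outputs $M(\bar\pi)$. Thus the order of the examples matters only for the reflection.

Let $(\mathcal O,<_{\mathcal O})$ be Kleene's system of notations. We write $\|a\|$ for the ordinal denoted by $a$, and $\underline n$ for the notation of $n\in\mathbb N$. We use the following standard facts (cf. [7,8]).

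- There is an r.e. relation $\prec$ such that, for $b\in\mathcal O$, we have $x\prec b$ iff $x<_{\mathcal O}b$. Every ordinal below $\|b\|$ has a notation $x<_{\mathcal O}b$.
- There is a total recursive function $\mathrm{fin}$ such that, for $b\in\mathcal O$, the ordinal $\|b\|$ has the form $\omega\cdot\xi+\mathrm{fin}(b)$.
- Ordinal sum and product are represented by recursive operations $\oplus$ and $\otimes$. We have $a\le_{\mathcal O}a\oplus b$, and $a\oplus b$ is strictly monotone in $b$. If $b<_{\mathcal O}a$ and $u<_{\mathcal O}w$, then $(w\otimes b)\oplus u<_{\mathcal O}w\otimes a$.

**Definition 1** (cf. [3]). Let $a\in\mathcal O$. An *$a$-counter* for $M$ is a recursive map $c$ from strings to $\mathcal O$ with value $a$ on the empty string such that, for all $\sigma\subseteq\tau$:

1. $c(\tau)\le_{\mathcal O}c(\sigma)$;
2. $c(\tau)\neq c(\sigma)$ if $M(\tau)\neq M(\sigma)$.

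$M$ is *$\alpha$-bounded* if it has an $a$-counter with $\|a\|=\alpha$. We then call $LIM(M)$ an *$\alpha$-class*. $HYP_\alpha$ is the set of all subclasses of $\alpha$-classes.

The first hypothesis is counted, so $n$ mind changes correspond to $\alpha=n+1$. Throughout, $\alpha$ and $\beta$ are nonzero constructive ordinals. An $\alpha$-bounded IIM is $\beta$-bounded for all $\beta\ge\alpha$.

## 3. Reflective inductive inference

Let $\mathcal D\subseteq\mathcal R$. A segment $\pi$ is *acceptable* if $\pi^+\subseteq f$ for some $f\in\mathcal D$, and *inacceptable* otherwise.

**Definition 2** ([6]). A *(limit) reflection* for $\mathcal D$ is a total recursive map $R$ from segments to $\{0,1\}$ such that:

1. $R$ converges to $1$ on every representation of a member of $\mathcal D$;
2. $R$ converges to $0$ on every representation of a recursive function that has an inacceptable initial segment.

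$R$ is *optimistic* if it outputs $0$ only on inacceptable segments, *pessimistic* if it outputs $1$ only on acceptable ones, and *exact* if it is both. A *canonical* reflection is defined in the same way, using only strings and canonical representations.

Condition 2 is automatic for a map that outputs $1$ only on acceptable segments.

**Definition 3.** Let $\lambda\in\{e,o,p,\varepsilon\}$ stand for exact, optimistic, pessimistic and limit reflection, where $\varepsilon$ is the empty word. A class belongs to $HYP^{arb}_\alpha\text{-}\lambda Refl$ if it is contained in an $\alpha$-class that has a reflection of type $\lambda$. With canonical reflections we obtain $HYP_\alpha\text{-}\lambda Refl$.

Clearly, $HYP^{arb}_\alpha\text{-}\lambda Refl\subseteq HYP_\alpha\text{-}\lambda Refl$. For $\lambda\in\{o,\varepsilon\}$ equality holds, since a canonical reflection $R$ yields the reflection $\pi\mapsto R(\bar\pi)$, as in [6, Theorem 14].

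A reflection refers to everything a machine identifies, so we need to control this class exactly. Call $\mathcal D\subseteq\mathcal R$ a *$\Pi_2$-class* if $\{h\mid\varphi_h\in\mathcal D\}$ is a $\Pi^0_2$ set.

**Lemma 1.** *Let $M$ be $\alpha$-bounded.*

1. *$LIM(M)$ is a $\Pi_2$-class.*
2. *Every $\Pi_2$-class $\mathcal D\subseteq LIM(M)$ equals $LIM(M')$ for an IIM $M'$ with the same counter. Moreover, $\varphi_{M'(\sigma)}=\varphi_{M(\sigma)}$ whenever $\varphi_{M(\sigma)}\in\mathcal D$.*

**Proof.** $M$ converges on every total function. So $\varphi_h\in LIM(M)$ iff $\varphi_h$ is total and, for all $n$ and $x$, either $M$ changes its output on $\varphi_h$ after $\varphi_h[n]$, or $\varphi_{M(\varphi_h[n])}(x){\downarrow}=\varphi_h(x)$. This proves 1.

For 2, write "$\varphi_h\in\mathcal D$" as $\forall x\exists y\,P(h,x,y)$ with $P$ recursive. Let program $t(h)$, on input $x$, search for such a $y$ and then compute $\varphi_h(x)$. Then $\varphi_{t(h)}=\varphi_h$ if $\varphi_h\in\mathcal D$, and otherwise $\varphi_{t(h)}$ is not total. Take $M'=t\circ M$, with $t(?)={?}$. □

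A finite IIM in the sense of [6] comes with a recursive predicate that marks exactly the correct hypotheses on the functions it identifies.

**Lemma 2.** *For all $\lambda$, we have $HYP_1\text{-}\lambda Refl=FIN\text{-}\lambda Refl$ and $HYP^{arb}_1\text{-}\lambda Refl=FIN^{arb}\text{-}\lambda Refl$.*

**Proof.** A $1$-bounded IIM becomes a finite IIM for the same class if we mark its hypothesis and replace $?$ by a program for the empty function.

Conversely, let $\mathcal D$ be the class identified by a finite IIM, and let $R$ be a reflection for $\mathcal D$. It suffices to show that $\mathcal D$ is a $1$-class. Let $M$ simulate the given machine in canonical order and output the first marked hypothesis once it has been computed. Then $M$ is $1$-bounded and $\mathcal D\subseteq LIM(M)$.

Suppose that $f\in LIM(M)$ and that $R(f[n])=1$ infinitely often. Then all prefixes of $f$ are acceptable. So some member of $\mathcal D$ extends the prefix on which $M$ issues its hypothesis, and this member must be $f$. Hence $\mathcal D$ consists of exactly these $f$. It is therefore a $\Pi_2$-class, and Lemma 1 applies. □

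**Lemma 3.** *If $R$ is a canonical reflection for an $\alpha$-class $LIM(M)$, then $R^{-1}(0)$ is dense.*

**Proof.** A counter cannot decrease forever, so every string has an extension $\sigma$ above which $M$ is constant. At most one member of $LIM(M)$ extends $\sigma$. Thus $\sigma0$ or $\sigma1$ is inacceptable, and $R$ rejects it after enough zeros have been appended. □

A string $\rho$ is *critical* for a counter $c$ if $c(\rho)=\underline0$ and no proper prefix of $\rho$ has this property. An IIM $M$ with counter $c$ is *safe* if $\varphi_{M(\sigma)}$ is total whenever $c(\sigma)=\underline0$.

**Lemma 4.**

1. *Every $\alpha$-bounded IIM is a safe $(1+\alpha)$-bounded IIM.*
2. *An $\alpha$-class with a pessimistic canonical reflection equals $LIM(M')$ for a safe $\alpha$-bounded IIM $M'$.*

**Proof.** For 1, replace the counter $c$ by $\underline1\oplus c$, which never reaches $\underline 0$.

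For 2, let $\mathcal D=LIM(M)$, with counter $c$ and pessimistic reflection $R$. Copy $M$ and $c$, with one exception. From a critical string $\rho$ on, keep the previous output and counter value until the first $\sigma\supseteq\rho$ with $R(\sigma)=1$. Such a $\sigma$ is acceptable and $M$ is constant above it, so $\varphi_{M(\sigma)}\in\mathcal D$. The new machine identifies all of $\mathcal D$. Now apply Lemma 1. □

## 4. Results

We start with the complete statement. Its proof is assembled in Section 4.4.

**Theorem 1.** *Let $\alpha$ and $\beta$ be nonzero constructive ordinals, and write $\alpha=1+\delta$.*

1. *$HYP^{arb}_\alpha\text{-}\lambda Refl=HYP_\alpha\text{-}\lambda Refl$ for $\lambda\in\{e,o,\varepsilon\}$.*
2. *The type in a row of the table, with bound $\alpha$, is included in the type in a column, with bound $\beta$, iff $\beta$ is at least the entry shown. A dash means that no $\beta$ suffices.*

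| from \ to | exact | optimistic | pessimistic, arbitrary order | pessimistic, canonical order | limit |
|---|---|---|---|---|---|
| exact | $\alpha$ | $\alpha$ | $\alpha$ | $\alpha$ | $\alpha$ |
| optimistic | $1+\alpha$ | $\alpha$ | $1+\alpha$ | $1+\alpha$ | $\alpha$ |
| pessimistic, arbitrary order | – | – | $\alpha$ | $\alpha$ | $\alpha$ |
| pessimistic, canonical order | – | – | $1+\omega^2\cdot\delta$ | $\alpha$ | $\alpha$ |
| limit | – | – | $\omega^2\cdot\alpha$ | $\omega^2\cdot\alpha$ | $\alpha$ |

Our upper bounds refine the idea of answering a rejection with a function of finite support (cf. [4] and [6, Theorem 7]). Their assumptions are stated in terms of dense recursive sets of strings. These are notions of effective Baire category, whose use in inductive inference is studied in [9].

The following device handles missing examples. Call a nonempty string *ripe* if all its entries are smaller than its length.

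Any dense recursive set $Z$ can be replaced by a dense recursive set of ripe strings without increasing the number of prefixes that any function has in it. To see this, take all $\sigma$ such that, for some $\zeta\in Z$ with $\zeta\subseteq\sigma$, the string $\sigma$ is the shortest ripe string between $\zeta$ and $\sigma$. This set is dense, because appending enough zeros makes any string ripe.

Let $\pi$ be a segment, and let $s$ exceed $|\bar\pi|$ and all arguments in $\pi$. Let $\pi_s$ be the string of length $s$ that contains $\pi^+$, has entry $s$ at the vacant position $|\bar\pi|$, and is $0$ elsewhere. A ripe string with an entry $s$ is longer than $s$. Therefore:

$(*)$ *Every ripe string that is comparable with $\pi_s$ and longer than $\bar\pi$ extends $\pi_s$.*

### 4.1. Exact reflection

**Theorem 2.** *Let $M$ be a safe $\alpha$-bounded IIM and $\mathcal C\subseteq LIM(M)$. Suppose that some dense recursive set $Z$ contains no prefix of a member of $\mathcal C$. Then $\mathcal C\in HYP^{arb}_\alpha\text{-}eRefl$.*

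**Proof.** We may assume that $Z$ consists of ripe strings. For a critical string $\rho$, let $\ell(\rho)$ be the least number exceeding $|\rho|$ and all entries of $\rho$. Call $\sigma$ a *stop* in the following two cases.

- (a) $\sigma\in Z$. Put $F_\sigma=\sigma0^\infty$.
- (b) $\sigma\notin Z$, $\sigma$ extends a critical $\rho$, $|\sigma|=\ell(\rho)$, and $\sigma\subseteq\varphi_{M(\rho)}$. Put $F_\sigma=\varphi_{M(\rho)}$.

Since $M$ is safe, being a stop is decidable, and $F_\sigma$ is a total extension of $\sigma$.

The new IIM $N$ copies $M$ and its counter as long as it has met neither a critical string nor a stop. From a critical string on, it keeps its previous output and its previous, nonzero, counter value. At the first stop $\sigma$, it outputs a program for $F_\sigma$, sets its counter to $\underline0$, and never changes again. So $N$ is $\alpha$-bounded.

Let $f\in\mathcal C$. If $f$ has no critical prefix, then $N$ behaves like $M$ on $f$. If it has a critical prefix $\rho$, then $\varphi_{M(\rho)}=f$, and the first stop on $f$ is $f[\ell(\rho)]$. Hence $\mathcal C\subseteq LIM(N)$.

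It remains to decide whether a segment $\pi$ is acceptable for $LIM(N)$. If $\bar\pi$ contains a stop, let $\sigma$ be the first one. Then $\pi$ is acceptable iff $\pi^+\subseteq F_\sigma$, which is decidable.

If $\bar\pi$ contains no stop, we claim that $\pi$ is acceptable. Choose $s$ large enough for $\pi_s$ to be defined. If $\bar\pi$ contains a critical $\rho$, also let $s\ne\varphi_{M(\rho)}(|\bar\pi|)$. Extend $\pi_s$ to a member of $Z$, and let $\sigma$ be the first stop on this string. It is longer than $\bar\pi$.

In case (a), $\sigma\supseteq\pi_s$ by $(*)$. In case (b), the choice of $s$ forces the critical prefix $\rho$ of $\sigma$ to be longer than $\bar\pi$. Then $\rho$ has the entry $s$, so $|\sigma|=\ell(\rho)>s$. In both cases, $\pi^+\subseteq F_\sigma\in LIM(N)$. □

**Corollary 1.** *For all $\alpha$ and $\beta$:*

1. *$HYP_\alpha\cap HYP_\beta\text{-}oRefl\subseteq HYP^{arb}_{1+\alpha}\text{-}eRefl$.*
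2. *$HYP_\alpha\text{-}pRefl\cap HYP_\beta\text{-}oRefl\subseteq HYP^{arb}_{\alpha}\text{-}eRefl$.*
3. *$HYP_\alpha\text{-}eRefl=HYP^{arb}_\alpha\text{-}eRefl$. In particular, $FIN\text{-}eRefl=FIN^{arb}\text{-}eRefl$.*

**Proof.** For 1 and 2, let $Z$ be the set of strings rejected by the optimistic reflection. Apply Lemmas 3 and 4 and Theorem 2. Assertion 3 follows from 2. □

The next theorem collects the simpler lower bounds. Assertion 1 adapts the hierarchy argument of [3]. The class in Assertion 3 is essentially the class $\mathcal C_r$ from [6, Theorem 9].

**Theorem 3.**

1. *If $\beta<\alpha$, then $HYP_\alpha\text{-}eRefl\not\subseteq HYP_\beta$.*
2. *For finite $n\ge1$, we have $HYP_n\text{-}oRefl\not\subseteq HYP_n\text{-}pRefl$.*
3. *Some class in $HYP^{arb}_1\text{-}pRefl$ belongs to no $HYP_\beta\text{-}oRefl$.*

**Proof.** *Assertion 1.* Fix $b_0$ with $\|b_0\|=\alpha$. Call a string *legal of rank $b_m$* if its nonzero entries are $1+\langle b_1,t_1\rangle,\dots,1+\langle b_m,t_m\rangle$, where $m\ge0$ and each $b_i\prec b_{i-1}$ is verified within $t_i$ steps. Let $\mathcal D$ consist of all $\sigma0^\infty$ with $\sigma$ legal and $m\geq1$.

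Guessing $\sigma0^\infty$ at each legal $\sigma$ with a nonzero last entry, with the rank as counter, shows that $\mathcal D$ is an $\alpha$-class. Its acceptable strings are the legal ones, so it has an exact canonical reflection.

Suppose that a $\beta$-bounded $M$ with counter $c$ identifies $\mathcal D$. Consider a legal $\sigma$ of rank $b$ such that $\|c(\sigma)\|<\|b\|$ and $M(\sigma)$ is $?$ or a program for $\sigma0^\infty$. The empty string is an example. Choose $b'<_{\mathcal O}b$ with $\|b'\|=\|c(\sigma)\|$. Append a legal entry for $b'$, and then zeros until $M$ is correct. Since $M$ has changed its output, the new string has the same properties. Iteration gives an infinite descending sequence of ranks, a contradiction.

*Assertion 2.* Grieser proved $FIN\text{-}oRefl\not\subseteq FIN\text{-}pRefl$ [6, Corollary 9]. By Lemma 2, some $1$-class $\mathcal B_1\notin HYP_1\text{-}pRefl$ has an optimistic canonical reflection. Put
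$$\mathcal B_{n+1}=\{0^\infty\}\cup\{0^k1f\mid k\in\mathbb N,\ f\in\mathcal B_n\}.$$
An IIM can first guess $0^\infty$ and then simulate the IIM for $\mathcal B_n$ behind the prefix $0^k1$. A reflection can agree with strings of zeros, simulate the reflection for $\mathcal B_n$ behind $0^k1$, and reject everything else. By induction, $\mathcal B_n$ is an $n$-class with an optimistic canonical reflection.

Suppose that $M$ and $R$ witness $\mathcal B_{n+1}\in HYP_{n+1}\text{-}pRefl$. Choose $k$ such that $M(0^k)$ is a program for $0^\infty$. This hypothesis is wrong on all extensions of $0^k1$, and at most $n$ changes remain. Hence $\{f\mid 0^k1f\in LIM(M)\}$ is an $n$-class. It contains $\mathcal B_n$ and has the pessimistic canonical reflection $\sigma\mapsto R(0^k1\sigma)$. By induction, this is impossible.

*Assertion 3.* For each $i$, search for a string $\sigma_i$ with first entry $i$ and $\varphi_i(\sigma_i)=0$. Let $\mathcal D$ consist of the functions $\sigma_i0^\infty$ for which the search succeeds. On first entry $i$, an IIM waits for $\sigma_i$ and then guesses $\sigma_i0^\infty$. So $\mathcal D$ is a $1$-class. A pessimistic reflection agrees iff this guess has been made and fits all the data.

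Suppose that $\varphi_i$ is an optimistic canonical reflection for a $\beta$-class containing $\mathcal D$. Then $\sigma_i$ exists by Lemma 3. It is both acceptable and rejected, a contradiction. □

### 4.2. Pessimistic reflection

We will need to count down a finite number of events without knowing that number. A suitable notation for $\omega^2$ can do this. The underlying observation, that from $\omega^2$ on the choice of notation affects learning power, is due to Ambainis [10]; see also [11].

**Lemma 5.** *Let $(E_i)_{i\in\mathbb N}$ be a uniformly r.e. sequence of finite sets, and let $k_i=\mathrm{card}\,E_i$. There are $w\in\mathcal O$ with $\|w\|=\omega^2$ and a recursive function $u$ such that, for all $i$,*
$$u(i,k_i)<_{\mathcal O}\dots<_{\mathcal O}u(i,0)<_{\mathcal O}w.$$

**Proof.** Let $k_{i,s}$ be the number of elements of $E_i$ enumerated within $s$ steps. By the recursion theorem, there is a recursive $v$ such that $v(i,j)$ is the limit notation for the sequence whose $s$th term is
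$$\underline s\quad\text{if }k_{i,s}\le j,\qquad v(i,j+1)\oplus\underline s\quad\text{otherwise.}$$
Then $v(i,k_i)$ denotes $\omega$. By downward induction on $j<k_i$, the sequence is $<_{\mathcal O}$-increasing, $v(i,j+1)<_{\mathcal O}v(i,j)$, and $\|v(i,j)\|=\omega\cdot(k_i-j+1)$.

Put $w_0=\underline0$ and $w_{i+1}=w_i\oplus v(i,0)$. The limit notation $w$ of this sequence denotes $\omega^2$. Take $u(i,j)=w_i\oplus v(i,j)$. □

**Theorem 4.** *Let $M$ be $\alpha$-bounded. Suppose that there is a dense recursive set $Z$ in which every member of $LIM(M)$ has only finitely many prefixes. Then $LIM(M)\in HYP^{arb}_{\omega^2\cdot\alpha}\text{-}pRefl$.*

**Proof.** Let $c$ be an $a$-counter for $M$ with $\|a\|=\alpha$. We may assume that $Z$ consists of ripe strings. A *turn* is a string on whose last entry $M$ changes its output.

The new IIM $N$ outputs $?$ until the first turn, where it enters the state *following*. In this state it outputs what $M$ does. In the state *anchored at $\sigma$*, it outputs a fixed program for $\sigma0^\infty$. After each further entry, with $\tau$ the string read so far, it makes at most one transition and then produces its output.

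- If $N$ is following and $\tau\in Z$, it becomes anchored at $\tau$.
- If $N$ is anchored at $\sigma$, it returns to following when both of these conditions hold:
  1. $\tau\not\subseteq\sigma0^\infty$;
  2. a turn has occurred after $\sigma$, or $\sigma\subseteq\varphi_{M(\sigma)}$ is verified within $|\tau|$ steps.

*The bound.* A *move* is a change of state, or a turn at which $N$ remains following. The output of $N$ changes only at moves. Charge a move at $\tau$ to the longest turn contained in $\tau$. For a turn $\rho$, let
$$E_\rho=\{\sigma\in Z\mid \rho\text{ is the longest turn in }\sigma,\text{ and }\sigma\subseteq\varphi_{M(\rho)}\}.$$
For other strings let $E_\rho=\emptyset$. These sets are uniformly r.e. They are also finite. Otherwise $\varphi_{M(\rho)}$ would be total, $M$ would identify it, and it would have infinitely many prefixes in $Z$.

Along a fixed input, consider the moves charged to $\rho$, apart from the first. They alternate between anchoring and returning. Each such return ends a state anchored at some $\sigma$ whose longest turn is $\rho$. No turn has occurred since $\sigma$, so $\sigma\in E_\rho$. Different returns have different anchors. Hence at most $2\,\mathrm{card}\,E_\rho+2$ moves are charged to $\rho$.

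Apply Lemma 5 to uniformly r.e. sets of size $2\,\mathrm{card}\,E_\rho+1$. Start the counter of $N$ at $w\otimes a$. Number the moves charged to $\rho$ by $j=0,1,\dots$, and at move $j$ set the counter to
$$(w\otimes c(\rho))\oplus u(\rho,j).$$
Since $c$ decreases at every turn, these values decrease strictly. So $N$ is $\omega^2\cdot\alpha$-bounded.

*The class.* If $N$ becomes anchored at $\sigma$, then it identifies $\sigma0^\infty$. Let $f\in LIM(M)$ not be of this form. Every anchored state on $f$ ends, because either a later turn occurs or $M$ is already correct at the anchor. There are only finitely many anchors on $f$. So $N$ is eventually following, and it identifies $f$. Thus $LIM(M)\subseteq LIM(N)$.

*The reflection.* Let $R(\pi)=1$ iff, after reading $\bar\pi$, the machine $N$ is following, or is anchored at some $\sigma$ with $\pi^+\subseteq\sigma0^\infty$.

On any $f\in LIM(N)$, the machine ends up either following or anchored at some $\sigma$ with $f=\sigma0^\infty$. So $R$ converges to $1$ on every representation of $f$.

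Finally, let $R(\pi)=1$. If $N$ is anchored, then $\pi$ is clearly acceptable for $LIM(N)$. If $N$ is following, extend some $\pi_s$ to a string $\zeta\in Z$. Let $\sigma$ be the shortest member of $Z$ with $\bar\pi\subsetneq\sigma\subseteq\zeta$. Then $N$ becomes anchored at $\sigma$, and $(*)$ gives $\pi^+\subseteq\sigma0^\infty\in LIM(N)$. So $R$ is pessimistic. □

**Corollary 2.**

1. *For all $\alpha$ and $\beta$, we have $HYP_\alpha\cap HYP_\beta\text{-}Refl\subseteq HYP^{arb}_{\omega^2\cdot\alpha}\text{-}pRefl$.*
2. *For all $\alpha$, we have $HYP_{1+\alpha}\text{-}pRefl\subseteq HYP^{arb}_{\omega^2\cdot\alpha}\text{-}pRefl$.*

**Proof.** For 1, let a class be contained both in an $\alpha$-class and in a $\beta$-class with canonical reflection $R$. By Lemma 1, the intersection of these two is an $\alpha$-class. By Lemma 3, Theorem 4 applies to it with $Z=R^{-1}(0)$.

For infinite $\alpha$, Assertion 2 follows from 1, as $1+\alpha=\alpha$. So let $\alpha=n$ be finite. By Lemma 4, we may start from a safe $(n+1)$-bounded $M$ with counter $c$ and a canonical reflection $R$ for $LIM(M)$.

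Replace $R^{-1}(0)$ by a set of ripe strings as before. Then delete all $\sigma$ with $c(\sigma)=\underline0$ and $\sigma\subseteq\varphi_{M(\sigma)}$. The resulting set $Z$ is recursive, since $M$ is safe. It is still dense: a string with counter $\underline0$ can be extended so as to contradict its hypothesis, and nothing above that extension is deleted.

Run the construction of Theorem 4 with this $Z$. If $c(\rho)=\underline0$, then $E_\rho=\emptyset$, so at most two moves are charged to $\rho$. Give them the counter values $\underline1$ and $\underline0$. If $c(\rho)=\underline m$ with $1\le m\le n$, give move $j$ the value
$$\underline2\oplus\big((w\otimes\underline{m-1})\oplus u(\rho,j)\big).$$
The initial value $\underline2\oplus(w\otimes\underline n)$ denotes $2+\omega^2\cdot n=\omega^2\cdot n$. □

### 4.3. The lower bound

We now show that the factor $\omega^2$ is needed in each of its uses.

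**Theorem 5.** *For every $\alpha$, there are classes $\mathcal C_1,\mathcal C_2,\mathcal C_3$ such that, for all $\beta<\omega^2\cdot\alpha$:*

1. *$\mathcal C_1\in HYP_\alpha\text{-}Refl\setminus HYP_\beta\text{-}pRefl$.*
2. *$\mathcal C_2\in HYP_{1+\alpha}\text{-}pRefl\setminus HYP^{arb}_\beta\text{-}pRefl$.*
3. *$\mathcal C_3\in (HYP_\alpha\cap HYP^{arb}_{\omega^2\cdot\alpha}\text{-}pRefl)\setminus HYP_\beta\text{-}Refl$.*

**Proof.** We give one construction in three variants $v=1,2,3$. A single hypothesis of our learner describes a diagonalization that drives the opponent's counter past $k$ limit ordinals. The number $k$ is read from the data. In variants 1 and 2, running times are recorded in the function values, a classical device also used in [6, Theorems 2 and 8].

*The procedure.* Let $\rho$ be a string with last entry $\langle b,t,i_1,i_2,i_3,k\rangle$. Regard $M=\varphi_{i_1}$, $c=\varphi_{i_2}$ and $R=\varphi_{i_3}$ as an alleged IIM, counter and reflection. For a string $\theta$, define two r.e. properties of strings $\sigma\supseteq\theta$:

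- $Q_2^\theta(\sigma)$: the values $c(\sigma)$ and $c(\theta)$ are defined and different.
- $Q_1^\theta(\sigma)$: either $Q_2^\theta(\sigma)$ holds, or $\varphi_{M(\theta)}(x){\downarrow}\ne\sigma(x)$ for some $x<|\sigma|$.

The procedure $G(\rho)$ keeps a current string $\tau$, initially $\rho$, and only ever extends it.

> Perform $k$ *sweeps*, and then halt. The final $\tau$ is the *exit*.
>
> In a sweep, compute $d=\mathrm{fin}(c(\tau))$ and perform $d+1$ *rounds*.
>
> In a round, set $\theta=\tau$. Run a *phase* with target $Q_1^\theta$, and then a phase with target $Q_2^\theta$.

The value of $\tau$ at the beginning of a phase is its *base*. A phase with target $Q$ consists of successive *probes*. A probe at $\tau$, with $n=|\tau|$, works as follows.

> *Variant 1.* The *query* is $\pi=\tau$. Compute $R(\pi)$. If the answer is $0$, append the two entries $\Phi_{i_3}(\pi)+1$ and $1$ to $\tau$, and probe again. Otherwise, search for $\sigma\supseteq\tau$ with property $Q$, set $\tau=\sigma$, and end the phase.
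>
> *Variant 2.* Proceed as in variant 1, with two changes. The query lists the base in canonical order, then the pairs of entries appended in this phase, each pair in reverse order, and finally the example $(n+1,1)$. The search is restricted to strings with $\sigma(n+1)=1$.
>
> *Variant 3.* Search in parallel for $m\geq1$ with $R(\tau0^m)=0$ and for $\sigma\supseteq\tau$ with property $Q$. If $m$ is found first, set $\tau=\tau0^m$ and probe again. If $\sigma$ is found first, set $\tau=\sigma$ and end the phase.

Any computation or search may diverge. Let $\psi_\rho$ be the union of all values of $\tau$. A program for it is computable from $\rho$. Whatever the programs $i_1,i_2,i_3$ do, $G(\rho)$ begins only finitely many phases. So $\psi_\rho$ is total iff there is a last phase and it has infinitely many probes.

*The learner.* Fix $a$ with $\|a\|=\alpha$. Let $\rho$ consist of a string $\eta$ followed by the entry $\langle b,t,i_1,i_2,i_3,k\rangle$. Call $\rho$ a *start of rank $b$* if one of the following holds.

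- $\eta$ is empty, and $b\prec a$ is verified within $t$ steps.
- For some start $\rho'\subseteq\eta$ of rank $b'$, the procedure $G(\rho')$ halts with exit $\eta$ within $t$ steps, and $b\prec b'$ is verified within $t$ steps.

Being a start is decidable. All immediate successors of a start have the same length. By induction, distinct starts of the same generation are therefore incomparable. Consequently, if $\rho'\subsetneq\rho$ are starts, then $G(\rho')$ halts, $\rho$ extends its exit, and $\rho$ has smaller rank.

Let $L$ output a program for $\psi_\rho$, where $\rho$ is the longest start in the input, and $?$ if there is none. The ranks provide an $a$-counter. If $\psi_\rho$ is total, then no start properly extends $\rho$. Hence
$$LIM(L)=\mathcal D_v:=\{\psi_\rho\mid\rho\text{ is a start and }\psi_\rho\text{ is total}\}.$$

*A reflection for variants 1 and 2.* Given $\sigma$, find its longest start $\rho$ and run $G(\rho)$ for $|\sigma|$ steps. Let $\tau_0$ be the base of the latest phase begun. Put $S(\sigma)=1$ iff $\rho$ and $\tau_0$ exist and, for some $j\ge1$:

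- $\sigma$ consists of $\tau_0$ followed by the entries $t_1+1,\,1,\,\dots,\,t_j+1,\,1$, where the last $1$ may be missing;
- the first $j$ queries of this phase are answered by $0$, with complexities exactly $t_1,\dots,t_j$.

This is decidable, because the complexities are read off $\sigma$. If $S(\sigma)=1$, then $\sigma$ is a prefix of a string at which $G(\rho)$ begins a probe.

Let $f$ be total. If $f$ contains no start, then $S$ is constantly $0$ on $f$. Otherwise, let $\rho$ be its longest start. On all long prefixes of $f$, the map $S$ refers to the last phase of $G(\rho)$, if there is one. So it converges to $1$ if this phase has infinitely many probes and $f=\psi_\rho$, and to $0$ otherwise. Thus $S$ is a canonical reflection for $\mathcal D_v$.

Put $\mathcal C_1=\mathcal D_1$. Then $\mathcal C_1\in HYP_\alpha\text{-}Refl$.

*The class $\mathcal C_2$.* Add to $\mathcal D_2$ all functions $\tau0^\infty$ such that $G(\rho)$ begins a probe at $\tau$ for some start $\rho$. Call the result $\mathcal C_2$.

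After a probe at $\tau$, all later current strings of $G(\rho)$, including the exit, have entry $1$ at position $|\tau|+1$. So they are incomparable with $\tau00$, and so are all starts that properly extend $\rho$.

Modify $L$ as follows. Replace each counter value $b$ by $\underline1\oplus b$. On input $\sigma$ with longest start $\rho$, check whether $G(\rho)$ begins, within $|\sigma|$ steps, a probe at some $\tau$ with $\tau00\subseteq\sigma$. If so, switch to a program for $\tau0^\infty$ and to the counter value $\underline0$.

By the preceding observation, $\tau$ is unique, the switch is permanent, and it never occurs on a member of $\mathcal D_2$. So $\mathcal C_2$ is a $(1+\alpha)$-class.

Now agree with $\sigma$ iff $S(\sigma)=1$, or the switch has occurred and $\sigma\subseteq\tau0^\infty$. This map converges to $1$ on $\mathcal C_2$. Every string it agrees with is a prefix of one of the added functions. Hence $\mathcal C_2\in HYP_{1+\alpha}\text{-}pRefl$.

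*The class $\mathcal C_3$.* Put $\mathcal C_3=\mathcal D_3$. Its members have finite support, since an infinite phase appends only zeros. Apply Theorem 4 to $L$ and the set of strings with a nonzero last entry. This gives $\mathcal C_3\in HYP_\alpha\cap HYP^{arb}_{\omega^2\cdot\alpha}\text{-}pRefl$.

*The diagonalization.* Suppose that $\mathcal D_v\subseteq LIM(M)$, where $M$ is $\beta$-bounded with counter $c$ and $\beta<\omega^2\cdot\alpha$. Suppose that $LIM(M)$ has a reflection $R$ of the kind excluded in Assertion $v$. Consider any start $\rho$ that names programs for $M$, $c$ and $R$.

*Claim. Every phase of $G(\rho)$ ends.*

A phase cannot have infinitely many probes. Otherwise $\psi_\rho\in LIM(M)$, although $R$ rejects infinitely many initial segments of one representation of $\psi_\rho$. In variants 1 and 3, this is the canonical representation. In variant 2, it is canonical up to the base and swaps neighbouring examples from there on.

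It remains to show that every search succeeds. Consider a probe at $\tau$, with $n=|\tau|$. In variants 1 and 2, a search takes place only if the pessimistic $R$ agrees with the query. Then some $g\in LIM(M)$ extends $\tau$, and in variant 2 also satisfies $g(n+1)=1$. In variant 3, if there is no $m\ge1$ with $R(\tau0^m)=0$, then $\tau$ is acceptable, so again some $g\in LIM(M)$ extends $\tau$. In every variant, it suffices to find an extension of $g[n+2]$ with the target property.

If $c$ changes on $g$ after $\theta$, then all long prefixes of $g$ have both $Q^\theta_1$ and $Q^\theta_2$. If it does not, then $\varphi_{M(\theta)}=g$, and no prefix of $g$ has $Q_1^\theta$. This cannot happen in the second phase of a round, whose base has $Q_1^\theta$. In the first phase, $g[n+2]$ followed by the entry $g(n+2)+1$ has $Q_1^\theta$. This proves the claim.

So $G(\rho)$ halts, and each round strictly lowers $\|c(\tau)\|$. A sweep that begins with the value $\omega\cdot\xi+d$ has $d+1$ rounds, and therefore ends below $\omega\cdot\xi$. Thus every sweep lowers $\xi$. For the exit $\eta'$ and every ordinal $\gamma$, it follows that
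$$\|c(\rho)\|<\omega^2\cdot\gamma+\omega\cdot k\quad\Longrightarrow\quad\|c(\eta')\|<\omega^2\cdot\gamma.\tag{1}$$

Now let $\eta$ be the exit of a start of rank $b$, or the empty string with $b=a$, and suppose that $\|c(\eta)\|<\omega^2\cdot\|b\|$. For the empty string, this is our assumption on $\beta$. Choose $\gamma<\|b\|$ and $k\ge1$ with $\|c(\eta)\|<\omega^2\cdot\gamma+\omega\cdot k$. Choose $b'<_{\mathcal O}b$ with $\|b'\|=\gamma$.

For large $t$, appending $\langle b',t,i_1,i_2,i_3,k\rangle$ to $\eta$ gives a start of rank $b'$. By (1), its exit $\eta'$ satisfies $\|c(\eta')\|<\omega^2\cdot\|b'\|$. So the step can be repeated forever. This yields an infinite descending sequence of ranks, a contradiction. □

The same construction shows that two features of Corollary 2(1) are essential. The notation cannot be fixed in advance, and the given reflective IIM must have some ordinal bound.

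**Theorem 6.**

1. *For every $b\in\mathcal O$, there is a class $\mathcal C\in FIN\text{-}Refl$ with the following property. If $M$ has a $b$-counter and $\mathcal C\subseteq LIM(M)$, then $LIM(M)$ has no pessimistic canonical reflection.*
2. *Some finitely learnable class of functions of finite support belongs to no $HYP_\beta\text{-}Refl$.*

**Proof.** Let the starts be the strings with a single entry $\langle i_1,i_2,i_3\rangle$. Replace the sweeps by an unending sequence of rounds. The total functions $\psi_\rho$ then form a $1$-class.

For 1, use variant 1. Before each round, wait until $c(\tau)\prec b'$ is verified. Here $b'$ is the successor notation of $b$ for the first round, and the value of $c$ at the beginning of the previous round for later ones. Since $b\in\mathcal O$, only finitely many phases are ever begun. So $S$ is again a canonical reflection for the class of all total $\psi_\rho$. Against an opponent as in the statement, every wait ends, and so does every phase, by the proof of the claim. The opponent's counter would then decrease infinitely often.

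For 2, use variant 3 without waiting, and take the total $\psi_\rho$ that have finite support. A phase with infinitely many probes produces such a function, so the proof of the claim applies to any opponent for this class. Again, its counter would decrease infinitely often. □

The class in Assertion 2 does have an exactly reflective learner in the limit. The usual learner for all functions of finite support will do, since every segment is acceptable for it.

### 4.4. The complete picture

**Proof of Theorem 1.** Assertion 1 follows from the remark after Definition 3 and from Corollary 1(3). For Assertion 2, we go through the entries.

- The entries $\alpha$ suffice by the definitions and Assertion 1. They are necessary by Theorem 3(1).
- The entries $1+\alpha$ suffice by Corollary 1(1). They are necessary by Theorem 3(2) for finite $\alpha$, and by Theorem 3(1) for infinite $\alpha$.
- The dashes follow from Theorem 3(3).
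- The entries $\omega^2\cdot\alpha$ follow from Corollary 2(1) and Theorem 5(1).
- For $\delta\ge1$, the entry $1+\omega^2\cdot\delta$ equals $\omega^2\cdot\delta$. It follows from Corollary 2(2) and Theorem 5(2), applied to $\delta$. For $\delta=0$, it follows from Lemma 2 and the equality $FIN^{arb}\text{-}pRefl=FIN\text{-}pRefl$ [6, Theorem 14]. □

We have $1+\alpha=\alpha$ iff $\alpha$ is infinite. By the Cantor normal form, $\omega^2\cdot\alpha=\alpha$ iff $\alpha=\omega^\omega\cdot\gamma$ for some $\gamma$. So the four reflection types can be arranged in exactly three ways.

**Corollary 3.** *Write $T_\lambda$ for $HYP_\alpha\text{-}\lambda Refl$.*

1. *If $\alpha$ is finite, then $T_o$ and $T_p$ are incomparable proper subsets of $T_\varepsilon$, and $T_e=T_o\cap T_p$.*
2. *If $\alpha$ is infinite and not of the form $\omega^\omega\cdot\gamma$, then $T_e=T_o\subsetneq T_p\subsetneq T_\varepsilon$.*
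3. *If $\alpha$ is of the form $\omega^\omega\cdot\gamma$, then $T_e=T_o\subsetneq T_p=T_\varepsilon$.*

*The same holds for the types $HYP^{arb}_\alpha\text{-}\lambda Refl$.*

**Proof.** Apply Theorem 1 with $\beta=\alpha$. The equality $T_e=T_o\cap T_p$ follows from Corollary 1(2). □
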